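# A SHORT PROOF OF THE ITERATION BOUNDS FOR LO BASED ON GENERALIZED LOGARITHMIC BARRIER FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** El Ghami, Ivanov, Roos and Steihaug analyzed a primal-dual interior-point algorithm for linear optimization (LO) with the kernel function $\frac{t^{1+p}-1}{1+p}-\log t$, $p\in[0,1]$. Under the usual assumptions on the starting point and the parameters, they obtained the iteration bounds $O\left(n\log\frac n\epsilon\right)$ for large updates and $O\left(\sqrt n\log\frac n\epsilon\right)$ for small updates. We give a short, self-contained proof for the same algorithm and the same step size. It uses one inequality for the derivative of the kernel function, one identity for $w-1-\log w$, and Taylor's formula. The extremal theorems and inverse functions of the earlier analysis are not needed. The resulting bound on the number of inner iterations is smaller, and every positive threshold is covered.

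**AMS Subject Classification:** 90C05, 90C51

**Key Words:** linear optimization, primal-dual interior-point algorithm, kernel function, large- and small-update method

## 1. Introduction

Interior-point methods have been central to linear optimization since the work of Karmarkar [5]; see Roos et al [9] for background. We are concerned with primal-dual methods for the pair

$$(P)\quad \min\{c^Tx : Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty : A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbf R^{m\times n}$ has rank $m$.

### 1.1. Barrier Function

Fix $p\in[0,1]$ and write $q=1+p$. The barrier function and its kernel function are

$$\Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \psi(t)=\frac{t^q-1}{q}-\log t,\quad t>0. \tag{1}$$

The classical case $p=1$ is treated in Jansen et al [4] and in [9]. The iteration bounds for all $p\in[0,1]$ are the main result of El Ghami et al [3], which is the work closest to ours. Their proof applies the scheme of Bai et al [1], which grew out of Peng et al [8]. That scheme also underlies the analyses in Bai et al [2] and Lesaja and Roos [6].

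The proof in [3] imports two extremal theorems. One minimizes $\|\nabla\Psi(v)\|$ for a given value of $\Psi(v)$, and the other maximizes $\Psi(\beta v)$ [1, Theorems 4.9 and 3.2]. Both are expressed through an inverse function of $\psi$, which must then be estimated. The step size is handled by five further lemmas and an inverse function of $-\frac12\psi'$.

Here the two extremal theorems are replaced by Lemmas 1 and 2, each proved in a few lines, and the step size lemmas by a single Taylor estimate. No result from the literature on kernel functions is assumed.

Several ingredients are borrowed. The algorithm, the step size and the division of the count into inner and outer iterations are those of [3]. Separating the primal and dual steps by inequality (9) below is an idea of [8]. The Taylor estimate is the usual one for gradient methods; see Nesterov [7]. Bounds on $1/v_i$ like the upper bound in (6) occur in [3] and [8]. The contribution of this note is the direct argument, in particular the treatment of the $\mu$-update by identity (7), which we have not seen used for this purpose.

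Section 2 describes the algorithm. Section 3 proves the two properties of $\Psi$ that we need, and Section 4 analyzes one step. The main theorem is in Section 5, and Section 6 closes the paper.

## 2. Preliminaries

Products, quotients and roots of vectors are taken coordinatewise, $\mathbf e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. As in [3], we assume that $x=s=\mathbf e$ is feasible, with a suitable $y$. The self-dual embedding in [9] provides such a starting point.

### 2.1. The Central Path and the Search Direction

For feasible $x,s>0$ and $\mu>0$, put

$$v=\sqrt{\frac{xs}{\mu}},\qquad \sigma=\|\nabla\Psi(v)\|.$$

The pair is the point of the central path with parameter $\mu$ exactly when $v=\mathbf e$. The proximity measure of [3] is $\delta=\sigma/2$. The search direction is the unique solution of

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\nabla\Psi(v). \tag{2}$$

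Let $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. The first two equations give $d_x^Td_s=\Delta x^T\Delta s/\mu=0$. Together with the third, this yields

$$d_x+d_s=-\nabla\Psi(v),\qquad \|d_x\|^2+\|d_s\|^2=\sigma^2. \tag{3}$$

### 2.2. Generic Primal-Dual Algorithm for LO

The algorithm is shown in Figure 1. Its default step size, from [3, (28)], is

$$\tilde\alpha=\frac1{2(1+4\delta)^2}=\frac1{2(1+2\sigma)^2}. \tag{4}$$

```
Input: threshold τ > 0, accuracy ε > 0, update parameter 0 < θ < 1
x := e;  s := e;  μ := 1
while nμ ≥ ε do                              (outer iteration)
    μ := (1 − θ)μ;  v := sqrt(xs/μ)
    while Ψ(v) > τ do                        (inner iteration)
        solve (2) and compute the step size α from (4)
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs)
        v := sqrt(xs/μ)
```

Figure 1: The algorithm

## 3. Properties of the Barrier Function

We have $\psi(1)=\psi'(1)=0$ and

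$$\psi'(t)=t^p-\frac1t,\qquad \psi''(t)=pt^{p-1}+\frac1{t^2}. \tag{5}$$

Thus $\psi''$ is positive and decreasing, and $\psi$ is convex and nonnegative.

### 3.1. Relation between $\Psi(v)$ and $\sigma$

**Lemma 1.** *For every $v>0$ and every $i$,*

$$1-\sigma\le\frac1{v_i}\le1+\sigma. \tag{6}$$

*If $\sigma\le\frac12$, then $\Psi(v)\le2\sigma^2$.*

*Proof.* The two terms in $\psi'(t)=(t^p-1)+(1-1/t)$ never have opposite signs. Hence

$$|1-1/v_i|\le|\psi'(v_i)|\le\sigma,$$

which is (6). If $\sigma\le\frac12$, then $v_i\le2$, so the same inequality gives $|v_i-1|\le2|\psi'(v_i)|$. By convexity,

$$\psi(v_i)\le\psi'(v_i)(v_i-1)\le2\psi'(v_i)^2.$$

Now sum over $i$. □

### 3.2. Growth Behavior of the Barrier Function

An update of $\mu$ divides $v$ by $\sqrt{1-\theta}$. To estimate its effect, we pair it with an update in the opposite direction, so that the first-order terms cancel.

**Lemma 2.** *For every $v>0$ and $0<\theta<1$,*

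$$\Psi\left(\frac v{\sqrt{1-\theta}}\right)\le\frac{2\left(\Psi(v)+n\theta^2\right)}{1-\theta}.$$

*Proof.* Let $\phi(w)=w-1-\log w\ge0$, so that $\psi(t)=\phi(t^q)/q$. For $w>0$ and $0<\eta<1$, expanding the left-hand side shows that

$$(1-\eta)\,\phi\Big(\frac w{1-\eta}\Big)+(1+\eta)\,\phi\Big(\frac w{1+\eta}\Big)=2\phi(w)+(1-\eta)\log(1-\eta)+(1+\eta)\log(1+\eta). \tag{7}$$

The second term on the left is nonnegative. Since $\log(1\pm\eta)\le\pm\eta$, the right-hand side is at most $2\phi(w)+2\eta^2$. Take $w=v_i^q$ and $1-\eta=(1-\theta)^{q/2}$, divide by $q(1-\eta)$, and sum over $i$. This gives

$$\Psi\left(\frac v{\sqrt{1-\theta}}\right)\le\frac{2\left(\Psi(v)+n\eta^2/q\right)}{1-\eta}. \tag{8}$$

Since $1\le q\le2$, we have $\eta\le\theta$, and the claim follows. □

## 4. Analysis of the Algorithm

A step of size $\alpha$ preserves the equality constraints, by (2), and leads to

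$$x_+=\frac xv(v+\alpha d_x),\qquad s_+=\frac sv(v+\alpha d_s),\qquad v_+^2=(v+\alpha d_x)(v+\alpha d_s).$$

The arithmetic-geometric mean inequality for $t_1^q$ and $t_2^q$ gives

$$\psi\left(\sqrt{t_1t_2}\right)\le\tfrac12\left(\psi(t_1)+\psi(t_2)\right),\qquad t_1,t_2>0, \tag{9}$$

because the logarithmic terms on the two sides are equal.

**Lemma 3.** *The step of size $\alpha=\tilde\alpha$ keeps $x$ and $s$ positive, and*

$$\Psi(v)-\Psi(v_+)\ge\frac{\alpha\sigma^2}4\ge\frac{\min\{1,2\Psi(v)\}}{128}.$$

*Proof.* Put $r=1/(1+2\sigma)\le1$, so that $\alpha=r^2/2$. By (5) and (6),

$$\alpha\psi''(r)\le1,\qquad v_i-r\ge\frac{\sigma}{(1+\sigma)(1+2\sigma)}\ge\alpha\sigma\quad\text{for all }i. \tag{10}$$

Let $d$ be $d_x$ or $d_s$. By (3), $|d_i|\le\sigma$, so all coordinates are at least $r$ along the segment from $v$ to $v+\alpha d$. In particular $x_+,s_+>0$. On $[r,\infty)$ we have $\psi''\le1/\alpha$, so Taylor's formula gives

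$$\Psi(v+\alpha d)\le\Psi(v)+\alpha\nabla\Psi(v)^Td+\frac\alpha2\|d\|^2.$$

Averaging over the two choices of $d$ and using (9) and (3), we obtain

$$\Psi(v_+)\le\Psi(v)-\frac{\alpha\sigma^2}2+\frac{\alpha\sigma^2}4=\Psi(v)-\frac{\alpha\sigma^2}4.$$

Finally, $\frac{\alpha\sigma^2}4=\frac18\left(\frac\sigma{1+2\sigma}\right)^2$. If $\sigma\ge\frac12$, this is at least $\frac1{128}$. Otherwise it is at least $\frac{\sigma^2}{32}$, which by Lemma 1 is at least $\frac{\Psi(v)}{64}$. □

## 5. Iteration Bounds

**Theorem 4.** *Let $p\in[0,1]$, $\tau>0$, $0<\theta<1$ and $0<\epsilon<n$. Started from the feasible point $x=s=\mathbf e$, the algorithm of Figure 1 remains strictly feasible and stops with $n\mu<\epsilon$ and $\Psi(v)\le\tau$. The total number of inner iterations is at most*

$$\frac{256\,(\tau+n\theta^2)}{(1-\theta)\min\{1,2\tau\}}\left\lceil\frac1\theta\log\frac n\epsilon\right\rceil. \tag{11}$$

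*Proof.* Each outer iteration starts with $\Psi(v)\le\tau$. By Lemma 2, the value of $\Psi$ after the update of $\mu$ is

$$\Psi_0\le\frac{2(\tau+n\theta^2)}{1-\theta}.$$

By Lemma 3, each inner iteration preserves strict feasibility and lowers $\Psi$ by at least $\min\{1,2\tau\}/128$. As $\Psi\ge0$, the inner loop ends after

$$K\le\frac{128\,\Psi_0}{\min\{1,2\tau\}}$$

steps. After $k\ge1$ outer iterations, $n\mu=n(1-\theta)^k<ne^{-k\theta}$. So there are at most $\left\lceil\frac1\theta\log\frac n\epsilon\right\rceil$ outer iterations, and (11) follows. □

If $\epsilon\le n/2$, the number being rounded in (11) exceeds $\frac12$, so rounding at most doubles it. If also $\tau\ge1$, the total is therefore at most

$$512\,\frac{\tau+n\theta^2}{\theta(1-\theta)}\log\frac n\epsilon.$$

This implies the explicit bound of [3, Section 5], in which $\tau+n\theta^2$ is replaced by the larger quantity

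$$\left(\theta\sqrt n+\frac\tau{\sqrt n}+\sqrt{\frac{\tau^2}n+2\tau}\right)^2.$$

The analysis in [3] uses $\tau\ge1$, through its Lemma 6, and leaves the rounding implicit. For the two standard choices of parameters, (11) gives the following.

**Corollary 5.** *In Theorem 4, let $\epsilon\le n/2$, and let $\tau$ and $1-\theta$ be bounded below by positive constants. Uniformly in $p\in[0,1]$, the number of inner iterations is*

- *$O\left(n\log\frac n\epsilon\right)$ for large updates, that is, $\theta=\Theta(1)$ and $\tau=O(n)$;*
- *$O\left(\sqrt n\log\frac n\epsilon\right)$ for small updates, that is, $\theta=\Theta(1/\sqrt n)$ and $\tau=\Theta(1)$.*

This completes the proof of the main result. The next two remarks are not needed for it. They show that two intermediate statements of [3], formulated there with inverse functions, are also recovered.

**Remark 6.** Before settling on (4), the authors of [3] consider the step size $\alpha=1/\psi''(r)$, where $r\in(0,1]$ solves $\psi'(r)=-2\sigma$. Theorem 4 holds for this step size too. Since $\psi'$ is concave,

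$$-\sigma\le\psi'(v_i)\le-2\sigma+\frac{v_i-r}\alpha.$$

Hence $v_i-r\ge\alpha\sigma$ and $\alpha\psi''(r)=1$, which is all that the Taylor estimate in Lemma 3 requires. Also $1/r=2\sigma+r^p\le1+2\sigma$, so $\alpha\ge r^2/2\ge\tilde\alpha$. Both inequalities of Lemma 3 therefore remain valid.

**Remark 7.** For $\tau\ge1$, the bound [3, (30)] rests on $K\le512L$, where $L=\frac{nq}2(\beta\varrho-1)^2$, $\beta=1/\sqrt{1-\theta}$, and $\varrho\ge1$ solves $\psi(\varrho)=\tau/n$. Since $\psi''\le q$ on $[1,\infty)$, we have $\tau\le\frac{nq}2(\varrho-1)^2$. Writing $\beta\varrho-1=\beta(\varrho-1)+(\beta-1)$, we get

$$L\ge\beta^2\tau+\frac{nq}2(\beta-1)^2.$$

In (8) we have $1/(1-\eta)\le\beta^2$, and $\eta=1-\beta^{-q}\le q(1-1/\beta)$ by Bernoulli's inequality. Thus $\Psi_0\le2\beta^2\tau+2nq(\beta-1)^2\le4L$, and $K\le128\Psi_0\le512L$.

## 6. Concluding Remarks

The iteration bounds of [3] follow from three elementary lemmas, with no change to the algorithm. For $\tau\ge1$, the guaranteed decrease per inner iteration improves from $\frac1{512}$ to $\frac1{128}$, and the bound becomes linear rather than quadratic in $\tau$. The orders of magnitude in Corollary 5 are those of [3]. Lemmas 1 and 2 use the particular form of (1), so the argument does not replace the scheme of [1] for general kernel functions.

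## References

[1] Y.Q. Bai, M. El Ghami, C. Roos, A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization, *SIAM Journal on Optimization*, **15**, No. 1 (2004), 101-128.

[2] Y.Q. Bai, G. Lesaja, C. Roos, G.Q. Wang, M. El Ghami, A class of large-update and small-update primal-dual interior-point algorithms for linear optimization, *Journal of Optimization Theory and Applications*, **138** (2008), 341-359.

[3] M. El Ghami, I.D. Ivanov, C. Roos, T. Steihaug, A polynomial-time algorithm for LO based on generalized logarithmic barrier functions, *International Journal of Applied Mathematics*, **21**, No. 1 (2008), 99-115.

[4] B. Jansen, C. Roos, T. Terlaky, J.-Ph. Vial, Primal-dual algorithms for linear programming based on the logarithmic barrier method, *Journal of Optimization Theory and Applications*, **83** (1994), 1-26.

[5] N.K. Karmarkar, A new polynomial-time algorithm for linear programming, *Combinatorica*, **4** (1984), 373-395.

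[6] G. Lesaja, C. Roos, Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems, *SIAM Journal on Optimization*, **20** (2010), 3014-3039.

[7] Yu. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer Academic Publishers, Boston (2004).

[8] J. Peng, C. Roos, T. Terlaky, *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms*, Princeton University Press (2002).

[9] C. Roos, T. Terlaky, J.-Ph. Vial, *Theory and Algorithms for Linear Optimization. An Interior-Point Approach*, John Wiley and Sons, Chichester, UK (1997).
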